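# A Union-Bound Proof of the Distortion Bounds for Correlated Sources with Common Part over a Discrete MAC

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives an elementary proof of the theorem of Yu, Li and Chen on sending two correlated memoryless sources with common part over a memoryless multiple access channel (MAC), all with finite alphabets. The theorem places the achievable distortion region between a hybrid coding inner bound and two nested outer bounds. Our proof of the inner bound uses only independence, the union bound and the weak law of large numbers. We take the distortion measures to be finite, and the outer regions to be closed and defined with deterministic channel inputs. The original proof uses these three conventions tacitly, and examples show that the theorem is false if any one of them is dropped.

## I. Introduction

Cover, El Gamal and Salehi [1] gave a sufficient condition for sending correlated sources losslessly over a MAC. Minero, Lim and Kim [2] treated the lossy problem by hybrid coding, in which one codeword serves as both source description and channel codeword. Yu, Li and Chen [3] added a layer for the common part of the sources. Their main result [3, Thm. 1] consists of the resulting inner bound and two outer bounds.

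The difficulty lies in the inner bound, because the word an encoder selects depends on the whole codebook. First, the words selected by separate encoders must be shown to be jointly typical, for which [3] invokes the Markov lemma. Second, the channel output is not independent of the unselected words, as Lapidoth and Tinguely [4] observed. For this step [3] refers to the argument of [2], which rests on a lemma about the conditional law of an unselected word. Lee and Chung [5] resolved the same dependence for general networks.

Other methods avoid these steps by controlling the law of the selected word. Output statistics of random binning [6] and the likelihood encoder [7] approximate that law in total variation, using a theorem on the near-independence of bin indices and a soft covering lemma, respectively. The shortest method we know, and the closest to ours, is that of Li and Anantharam [8], extended to networks by Liu and Li [9]. It samples the law exactly and bounds the conditional rank of the selected word at the decoder by the Poisson matching lemma. To decode several words together, [9] adds an exponential process refinement lemma.

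In this paper we show that the law of the selected word is not needed. We arrange that each encoder search has, on average, at most $K$ admissible words, where $K$ does not depend on the blocklength. We then sum the error over all admissible words, selected or not. This costs a constant factor $K^3$ and removes both difficulties at once. The resulting proof uses none of the lemmas above and has no code rates to eliminate.

Several ingredients are borrowed. The layered hybrid architecture is that of [2], [3]. Labelling every sequence at random, and counting wrong candidates by conditional entropy, come from random binning [10], [6]. Comparing a random label with a likelihood is familiar from rejection sampling, as in Braverman and Rao [11], and from [8], [9]. The step we have not seen in these works is the replacement of the selection analysis by a union bound of constant cost. For the outer bounds we claim no new method: we condense the standard argument of [3] and make its conventions explicit.

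Section II sets up the problem. Section III states the theorem, explains the scheme, and shows why the conventions are needed. Section IV concludes, and the Appendix contains the achievability and converse proofs. The Gaussian results of [3] are separate theorems and are not treated here.

## II. Problem Formulation and Preliminaries

All alphabets are finite, and logarithms are to base 2. We abbreviate $S=(S_1,S_2)$, $\hat S=(\hat S_1,\hat S_2)$ and $X=(X_1,X_2)$. The source is i.i.d. with pmf $p_S$, and the MAC $p_{Y|X_1,X_2}$ is memoryless.

**Definition 1.** A random variable $S_0$ is a *common part* of the sources if $S_0=f_1(S_1)=f_2(S_2)$ almost surely for some functions $f_1,f_2$.

**Definition 2.** A *code of length $n$* consists of encoders $\mathcal S_k^n\to\mathcal X_k^n$ and decoders $\mathcal Y^n\to\hat{\mathcal S}_k^n$, $k=1,2$. Given measures $d_k:\mathcal S_k\times\hat{\mathcal S}_k\to[0,\infty)$, its distortions are $\mathbb E\,d_k(S_k^n,\hat S_k^n)$, where $d_k$ is extended to sequences by averaging over the $n$ letters.

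**Definition 3.** The *distortion region* $\mathcal R$ is the set of pairs $(D_1,D_2)$ for which some sequence of codes has
$$\limsup_{n\to\infty}\mathbb E\,d_k(S_k^n,\hat S_k^n)\le D_k,\qquad k=1,2.$$

The next definition collects the variables that appear in the outer bounds.

**Definition 4.** Fix a conditional pmf $p_{U|S}$, where $U$ may be a tuple. A *test system* for $(D_1,D_2)$ has two parts:

- a conditional pmf $p_{\hat S|S,U}$ with $\mathbb E\,d_k(S_k,\hat S_k)\le D_k$ for $k=1,2$;
- an integer $n$, a variable $Q$ independent of the i.i.d. sequence $(S^n,U^n)$, and inputs $X_k=g_k(S_k^n,Q)$, $k=1,2$, to one use of the MAC, whose output is $Y$.

## III. General Communication

Let $\mathcal R^{(i)}$ be the set of pairs $(D_1,D_2)$ for which there are a pmf $p_{V_0|S_0}\,p_{V_1|S_1,V_0}\,p_{V_2|S_2,V_0}$ and functions $X_k=x_k(V_0,V_k,S_k)$, $\hat S_k=\hat s_k(V_0,V_1,V_2,Y)$ such that $\mathbb E\,d_k(S_k,\hat S_k)\le D_k$ for $k=1,2$, and
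$$
\begin{aligned}
I(V_1;S_1|V_0V_2)&<I(V_1;Y|V_0V_2),\\
I(V_2;S_2|V_0V_1)&<I(V_2;Y|V_0V_1),\\
I(V_1V_2;S|V_0)&<I(V_1V_2;Y|V_0),\\
I(V_0V_1V_2;S)&<I(V_0V_1V_2;Y).
\end{aligned}\tag{1}
$$

Let $\mathcal R_1^{(o)}$ be the closure of the set of pairs such that, for every $L$ and every $p_{U_{[1:L]}|S}$, some test system satisfies
$$I(S;\hat S|U_{\mathcal A})\le I(X;Y|U_{\mathcal A}^nQ)\quad\text{for all }\mathcal A\subseteq[1:L].\tag{2}$$

Let $\mathcal R_2^{(o)}$ be the closure of the set of pairs such that, for every $p_{U|S}$ with $S_1\to(S_0,U)\to S_2$, some test system satisfies
$$
\begin{aligned}
I(S;\hat S)&\le I(X;Y|Q),\\
I(S;\hat S|S_0)&\le I(X;Y|S_0^nQ),\\
I(S_1;\hat S|S_2)&\le I(X_1;Y|X_2S_2^nQ),\\
I(S_2;\hat S|S_1)&\le I(X_2;Y|X_1S_1^nQ),\\
I(S;\hat S|S_0U)&\le I(X;Y|S_0^nU^nQ),\\
I(S_1;\hat S|S_2U)&\le I(X_1;Y|X_2S_2^nU^nQ),\\
I(S_2;\hat S|S_1U)&\le I(X_2;Y|X_1S_1^nU^nQ).
\end{aligned}\tag{3}
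$$

**Theorem 1** (Yu, Li and Chen [3]). *For finite alphabets and finite distortion measures, the regions defined above satisfy*
$$\mathcal R^{(i)}\subseteq\mathcal R\subseteq\mathcal R_1^{(o)}\subseteq\mathcal R_2^{(o)}.$$

*Remark 1.* Our statement differs from the one printed in [3] at three points.

1. The definitions in [3] allow $d_k=+\infty$. The proof there neglects the distortion on an event of vanishing probability, which requires finite $d_k$.
2. No closure is written in [3]. The converse there treats a single code, whereas $\mathcal R$ is defined by a limit.
3. The inputs are written in [3] as kernels $p_{X_k|S_k^n,Q}$. The converse there produces deterministic inputs, and the last inclusion relies on this. Requiring determinism can only shrink the outer regions, so $\mathcal R$ also lies in both closed regions defined with kernels.

Section III-A gives a counterexample to the literal reading at each point.

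*Proof.* The Appendix proves the first two inclusions. For the third, take $U_{[1:4]}=(S_1,S_2,S_0,U)$ in (2), and let $\mathcal A$ run through
$$\emptyset,\ \{3\},\ \{2\},\ \{1\},\ \{3,4\},\ \{2,4\},\ \{1,4\}.$$
If $k\in\mathcal A\cap\{1,2\}$, then $X_k$ is a function of $(U_{\mathcal A}^n,Q)$ and can be moved into the conditioning. This gives the seven lines of (3) in order. Taking closures preserves the inclusion. ∎

The idea behind the inner bound is easiest to see with one sender. Give each sequence $\mathbf v$ an independent uniform label $\xi(\mathbf v)\in(0,1)$, and call $\mathbf v$ admissible for the source sequence $\mathbf s$ if $\xi(\mathbf v)\le Kp(\mathbf v|\mathbf s)$. An admissible word exists with probability at least $1-e^{-K}$, and the encoder selects one. Whether $\mathbf v$ is selected depends on many labels, but whether it is admissible depends only on its own. Hence, for any event $B$ determined by the other labels,
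$$\mathbb P(\mathbf v\text{ is selected for }\mathbf s,\ B)\le K\,p(\mathbf v|\mathbf s)\,\mathbb P(B).$$
Up to the factor $K$, we may therefore bound errors as if $\mathbf v$ were drawn from the test channel, independently of the rest of the codebook. The Appendix does this with three labels, one for each layer.

### A. Special Cases

These three cases justify Remark 1. They are not used in the proof of Theorem 1.

*Infinite distortion.* Let the MAC be two parallel binary symmetric channels, each of capacity $C\in(0,1)$. Let $S_1,S_2$ be independent bits with $0<H(S_k)<C$. Let $d_k$ be $0$ for a correct letter and $+\infty$ otherwise. Take $V_0$ constant and $V_k=(S_k,X_k)$, where $X_1,X_2$ are fair bits independent of each other and of $S$. Then (1) holds, so $(0,0)\in\mathcal R^{(i)}$. But every output sequence is possible under every source sequence, so every code has infinite distortion. The first inclusion fails.

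*No closure.* Let $S_1=S_2$ be uniform on three letters, with Hamming distortion. Let $D^*$ be the point at which the rate-distortion function of $S_1$ equals 1. Let the inputs be binary, with $Y=X_1$ if $X_1=X_2$, and $Y$ a fair coin otherwise. Both encoders can send the same $n$-bit description without error, so $(D^*,D^*)\in\mathcal R$ by the lossy source coding theorem [12, Ch. 3].

For this pair, (2) with $\mathcal A=\emptyset$ would require
$$1\le I(X;Y|Q)=H(Y|Q)-\mathbb P(X_1\ne X_2).$$
Thus $H(Y|Q)=1$ and $Y=X_1=X_2$ almost surely. Even if kernels are allowed, $X_1$ and $X_2$ are independent given $(S^n,Q)$, so their common value is a function of $(S^n,Q)$. Then $\mathbb P(Y=1|Q)$ is a multiple of $3^{-n}$ and never equals $1/2$, a contradiction. Without closure, the second inclusion fails.

*Randomized inputs.* Let $S_1$ be a fair bit, $S_2$ a constant, and $Y=X_2\in\{0,1\}$, with Hamming distortion. If kernels are allowed, take $X_2$ to be an independent fair bit and $\hat S=S$. Every right side of (2) equals 1, so $(0,0)\in\mathcal R_1^{(o)}$. The third line of (3), however, always has right side 0, which forces $D_1\ge1/2$. The third inclusion fails.

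## IV. Concluding Remarks

For finite alphabets and finite distortion measures, the hybrid coding bound with common part follows from a union bound over all the words that the encoders could have selected. It is enough to dominate the induced law by a constant multiple of the target law, and this domination is immediate from independence of the labels. The constant does not affect the distortion region. It does weaken the error estimate at finite blocklength, where we claim no improvement over [8], [9].

## Appendix: Proof of Theorem 1

### A. Inner Bound

Fix a pmf and functions as in the definition of $\mathcal R^{(i)}$. Put $h_0=H(V_0|S_0)$ and $h_k=H(V_k|V_0S_k)$ for $k=1,2$, and let
$$\mathcal J=\bigl\{\{1\},\{2\},\{1,2\},\{0,1,2\}\bigr\}.$$
Complements are taken in $\{0,1,2\}$. The four lines of (1) correspond to the sets $J\in\mathcal J$. Each right side is $I(V_J;Y|V_{J^c})$. By the factorization of the pmf, each left side is $H(V_J|V_{J^c})-\sum_{k\in J}h_k$. Hence, for all sufficiently small $\delta>0$,
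$$H(V_J|V_{J^c}Y)+4\delta<\sum_{k\in J}h_k,\qquad J\in\mathcal J.\tag{4}$$
Fix such a $\delta$ and a constant $K\ge1$ with $3e^{-K}<\delta$. Set $\tau_k=2^{-n(h_k-\delta)}$.

Bold letters denote $n$-sequences, with $\mathbf s=(\mathbf s_1,\mathbf s_2)$ and $\mathbf v=(\mathbf v_0,\mathbf v_1,\mathbf v_2)$. Functions act letter by letter, and we consider only $\mathbf s$ of positive probability. The $n$-fold product of the fixed pmf is
$$p(\mathbf s,\mathbf v,\mathbf y)=p(\mathbf s)\,q_0q_1q_2\,w.\tag{5}$$
Here $q_0=p(\mathbf v_0|\mathbf s_0)$, $q_k=p(\mathbf v_k|\mathbf v_0,\mathbf s_k)$ for $k=1,2$, and $w$ is the probability that the MAC outputs $\mathbf y$ on the inputs $x_k(\mathbf v_0,\mathbf v_k,\mathbf s_k)$.

Let $\mathcal G$ be the set of $(\mathbf s,\mathbf v,\mathbf y)$ such that
$$q_k\le\tau_k,\qquad k=0,1,2,\tag{6}$$
$$\prod_{k\in J}\tau_k\le2^{-n\delta}\,p(\mathbf v_J|\mathbf v_{J^c},\mathbf y),\qquad J\in\mathcal J,\tag{7}$$
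$$d_k\bigl(\mathbf s_k,\hat s_k(\mathbf v,\mathbf y)\bigr)\le D_k+\delta,\qquad k=1,2.\tag{8}$$
In (7), a probability conditioned on a null event is read as 0. Under $p$, the quantities $-\frac1n\log q_k$, $-\frac1n\log p(\mathbf v_J|\mathbf v_{J^c},\mathbf y)$ and the distortions in (8) are averages of i.i.d. terms. Their means are $h_k$, $H(V_J|V_{J^c}Y)$ and at most $D_k$, respectively. By (4) and the weak law of large numbers, $p(\mathcal G^c)\to0$.

*Codebook Generation:* Draw labels $\xi_0(\mathbf v_0)$, $\xi_1(\mathbf v_0,\mathbf v_1)$ and $\xi_2(\mathbf v_0,\mathbf v_2)$ for all values of the arguments, independently and uniformly from $(0,1)$. Write $\xi_k(\mathbf v)$, $k=0,1,2$, for the three labels of a triple $\mathbf v$. We say that

- $\mathbf v$ is *admissible* for $\mathbf s$ if $\xi_k(\mathbf v)\le Kq_k$ for $k=0,1,2$;
- $\mathbf v$ is a *candidate* for $\mathbf y$ if (7) holds and $\xi_k(\mathbf v)\le K\tau_k$ for $k=0,1,2$.

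*Encoding:* Order sequences lexicographically. Both encoders know $\mathbf s_0$ and find the first $\mathbf v_0$ with $\xi_0(\mathbf v_0)\le Kq_0$. Encoder $k$ then finds the first $\mathbf v_k$ with $\xi_k(\mathbf v_0,\mathbf v_k)\le Kq_k$, and sends $x_k(\mathbf v_0,\mathbf v_k,\mathbf s_k)$. An encoder whose search fails sends a fixed word.

*Decoding:* The receiver finds the first candidate $\mathbf v$ for $\mathbf y$ and outputs $\hat s_k(\mathbf v,\mathbf y)$, $k=1,2$. If there is no candidate, it outputs fixed words.

*Analysis of Expected Distortion:* Let $\mathcal E$ be the event that $d_k(S_k^n,\hat S_k^n)>D_k+\delta$ for some $k$. The labels $\xi_k$ are independent of the source and, for $k=1,2$, of the selected $\mathbf v_0$. So each of the three searches fails with probability at most
$$\prod_{\mathbf v_k}\max\{1-Kq_k,0\}\le e^{-K\sum_{\mathbf v_k}q_k}=e^{-K}.$$

Suppose the searches succeed and return $\mathbf v$. If $(\mathbf s,\mathbf v,\mathbf y)\in\mathcal G$, then $\mathbf v$ is a candidate for $\mathbf y$ by (6) and (7). If it is also the only candidate, (8) rules out $\mathcal E$. An error therefore requires the event
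$$F(\mathbf s,\mathbf v,\mathbf y)=\{\mathbf v\text{ is admissible for }\mathbf s\}\cap\{(\mathbf s,\mathbf v,\mathbf y)\notin\mathcal G,\text{ or some }\mathbf v'\ne\mathbf v\text{ is a candidate for }\mathbf y\}.$$
For fixed $(\mathbf s,\mathbf v,\mathbf y)$, this event depends on the labels alone. Given the labels, the probability that the system produces $(\mathbf s,\mathbf v,\mathbf y)$ with successful searches is either $p(\mathbf s)w$ or $0$. Bounding it by $p(\mathbf s)w$ and averaging over the labels gives
$$\mathbb P(\mathcal E)\le3e^{-K}+\sum_{\mathbf s,\mathbf v,\mathbf y}p(\mathbf s)\,w\;\mathbb P\bigl(F(\mathbf s,\mathbf v,\mathbf y)\bigr).\tag{9}$$

Fix $(\mathbf s,\mathbf v,\mathbf y)$. The probability that $\mathbf v$ is admissible is at most $K^3q_0q_1q_2$. For $\mathbf v'\ne\mathbf v$, put $J=\{0,1,2\}$ if $\mathbf v_0'\ne\mathbf v_0$, and $J=\{k:\mathbf v_k'\ne\mathbf v_k\}$ otherwise. Then $J\in\mathcal J$ and $\mathbf v'_{J^c}=\mathbf v_{J^c}$. The labels $\xi_k(\mathbf v')$, $k\in J$, are different variables from the three labels of $\mathbf v$, and so are independent of them. If $(\mathbf v',\mathbf y)$ violates (7), then $\mathbf v'$ is never a candidate. Otherwise,
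$$
\begin{aligned}
\mathbb P(\mathbf v\text{ is admissible},\ \mathbf v'\text{ is a candidate})
&\le K^3q_0q_1q_2\prod_{k\in J}K\tau_k\\
&\le K^6q_0q_1q_2\,2^{-n\delta}\,p(\mathbf v'_J|\mathbf v_{J^c},\mathbf y).
\end{aligned}
$$
For each of the four sets $J$, the last factor sums over $\mathbf v'_J$ to at most 1. Hence
$$\mathbb P\bigl(F(\mathbf s,\mathbf v,\mathbf y)\bigr)\le q_0q_1q_2\Bigl(K^3\,\mathbf 1\{(\mathbf s,\mathbf v,\mathbf y)\notin\mathcal G\}+4K^62^{-n\delta}\Bigr).$$
Substituting in (9) and using (5), we obtain
$$\mathbb P(\mathcal E)\le3e^{-K}+K^3\,p(\mathcal G^c)+4K^6\,2^{-n\delta}.\tag{10}$$

Since $K$ is fixed, the right side is below $\delta$ for all large $n$. For each such $n$, some realization of the labels gives a deterministic code with $\mathbb P(\mathcal E)\le\delta$. This code satisfies
$$\mathbb E\,d_k(S_k^n,\hat S_k^n)\le D_k+\delta+\delta\max d_k,\qquad k=1,2.$$
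Letting $\delta$ tend to 0 slowly enough with $n$ shows that $(D_1,D_2)\in\mathcal R$. ∎

### B. Outer Bound

Let $(D_1,D_2)\in\mathcal R$ and $\varepsilon>0$. Take a code, of some length $n$, whose distortions are at most $D_k+\varepsilon$. Given $p_{U_{[1:L]}|S}$, generate $U_{[1:L]}^n$ memorylessly from $S^n$, independently of the channel noise.

Let $Q$ be uniform on $[1:n]$ and independent of everything else. Write $S(t)$ for the $t$-th letter of $S^n$, put $S=S(Q)$, and do the same for the other sequences. Then $(S,U_{[1:L]})$ has the prescribed law, $\mathbb E\,d_k(S_k,\hat S_k)\le D_k+\varepsilon$, and $X_k$ is a function of $(S_k^n,Q)$. These variables thus form a test system for $(D_1+\varepsilon,D_2+\varepsilon)$.

Fix $\mathcal A\subseteq[1:L]$ and put $T=U_{\mathcal A}$. Since $(S^n,T^n)$ is i.i.d. and $\hat S^n$ is a function of $Y^n$,
$$H(S^n|T^n)=nH(S|T),\qquad H(S^n|T^nY^n)\le\sum_tH\bigl(S(t)\,\big|\,T(t),\hat S(t)\bigr)\le nH(S|T\hat S).$$
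Since $X^n$ is a function of $S^n$ and the channel is memoryless,
$$H(Y^n|S^nT^n)=\sum_tH\bigl(Y(t)\,\big|\,X(t)\bigr)=nH(Y|XT^nQ).$$
Finally, $H(Y^n|T^n)\le\sum_tH(Y(t)|T^n)=nH(Y|T^nQ)$. Expanding $I(S^n;Y^n|T^n)$ in its two ways gives
$$nI(S;\hat S|T)\le I(S^n;Y^n|T^n)\le nI(X;Y|T^nQ),$$
which is (2). Hence $(D_1+\varepsilon,D_2+\varepsilon)\in\mathcal R_1^{(o)}$ for every $\varepsilon>0$. As this region is closed, it contains $(D_1,D_2)$. ∎
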